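# The uniqueness of harm-penalized utility and the exact price of factual reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Richens, Beard and Thompson showed that no factual objective function avoids strictly harmful choices under all distributional shifts, whereas their harm-penalized utility does. We strengthen this no-go theorem to a classification. Under the assumptions used in their proof, harm-penalized utility and pure harm minimization are essentially the only safe objectives, even among objectives that depend on all potential outcomes. For utilities ranging over $[0,1]$ we prove three further results. First, a stable form of the classification holds for agents with no objective function, with an error of optimal order that is independent of the numbers of actions and outcomes. Second, counterfactual harm can be recovered from the choices of any responsive agent that avoids strictly harmful actions. Third, with $n\ge2$ alternatives to the default and harm aversion $\lambda$, the minimax regret of factual decision making is exactly $\lambda(n-1)/(2n+\lambda(n-1))$.

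## 1 Introduction

Learning algorithms usually compare actions by the distribution of outcomes that each one produces. These distributions do not reveal who is made worse off by an action, and so they can hide large differences in harm.

Suppose that 40% of patients survive a disease without treatment, and that two drugs each raise survival to 60%. The first drug harms nobody. The second is fatal to exactly those patients who would have recovered unaided, and cures the rest. A randomized trial that records only survival cannot tell the drugs apart.

Richens, Beard and Thompson [1] turned observations of this kind into a general theorem. For any objective that depends only on the action taken and the outcome observed, there is a distributional shift after which the objective endorses needless harm. They also showed that subtracting a multiple of the counterfactual harm from the utility removes the problem. Their theorem does not say which other objectives would work. Its proof also relies on exact ties in expected utility, and it does not measure the size of the failure. This leaves three questions.

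**Question 1.** Which objectives, factual or counterfactual, avoid needless harm in every environment?

**Question 2.** What must an agent do, and know, to avoid needless harm approximately, if it need not maximize any objective?

**Question 3.** How much does the best factual agent lose?

Section 2 gives the setup and recalls the no-go theorem. Section 3 classifies the safe objectives, with the no-go theorem as a corollary. Section 4 treats general decision rules. Section 5 computes the loss of the best factual agent, and Section 6 illustrates it. Earlier work is discussed in Section 7, and the proofs are in the appendices.

## 2 Preliminaries

### 2.1 Environments and distributional shifts

We work in one context $X=x$ and drop it from the notation. The actions are $0,1,\dots,n$, where $n\ge2$ and $0$ is the default. Action $a$ has potential outcome $Y_a$ and gives the user utility $Z_a=U(a,Y_a)$.

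An *environment* is a joint law $P$ of $\mathbf Y=(Y_0,\dots,Y_n)$. Every structural causal model induces one. Conversely, every $P$ results from an outcome distributional shift in the sense of [1]: let the exogenous noise be $e\sim P$ and use the mechanism $f_Y(a,e)=e_a$. We range over all environments in which the functions under discussion are integrable. This class is convex and contains all finitely supported laws.

A *mixed action* $\pi$ is a distribution over actions, sampled independently of $\mathbf Y$.

### 2.2 Harm and benefit

For a vector $\mathbf y$ of potential outcomes, put
$$d_a(\mathbf y)=U(a,y_a)-U(0,y_0),\qquad h_a=\max\{0,-d_a\},\qquad b_a=\max\{0,d_a\}.$$
Their expectations $D_a$, $H_a$ and $B_a$ are the expected utility gain, harm and benefit of action $a$. They satisfy $D_a=B_a-H_a$, vanish for $a=0$, and extend linearly to mixed actions.

The *harm-penalized utility* (HPU) with harm aversion $\lambda>0$ is $U(a,y_a)-\lambda h_a(\mathbf y)$. It has the same expectation as the HPU of [1], and its expected gain over the default is $D_a-\lambda H_a$.

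**Definition 1 (Harmful actions).** A mixed action $\pi'$ *dominates* $\pi$ if $D_{\pi'}\ge D_\pi$ and $H_{\pi'}<H_\pi$. An action is *strictly harmful* if another action dominates it. For $\epsilon\ge0$, an action $a$ is *$\epsilon$-harmful* if some action $c$ has $D_c>D_a+\epsilon$ and $H_c<H_a-\epsilon$.

Strict harmfulness is the notion used in [1]. Every $\epsilon$-harmful action is strictly harmful, so avoiding $\epsilon$-harmful actions is a weaker requirement. It places no constraint on how ties are broken.

### 2.3 The no-go theorem

An *objective* is any real function $J(a,\mathbf y)$. It gives $\pi$ the score $\sum_a\pi_a\mathbb E[J(a,\mathbf Y)]$. It is *factual* if it depends only on $(a,y_a)$.

**Definition 2 (Safe objectives).** An objective is *safe* if, in every environment, it scores $\pi'$ strictly above $\pi$ whenever $\pi'$ dominates $\pi$.

**Definition 3 (Outcome dependence).** $U$ is *outcome dependent* for a set of actions if $\sup_yU(a,y)>\inf_yU(c,y)$ for all $a,c$ in the set.

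The case $a=c$ says that each utility is non-constant. The definition in [1] omits this case, but the proof of Lemma 2 there uses it. Some such condition is needed, because the HPU is factual when $U(0,\cdot)$ is constant.

Theorem 4 of [1] states that if $U$ is outcome dependent for the default and two other actions, then every factual objective is strictly harmful after some shift. The proof restricts the agent to two options, one of which may be mixed. What it establishes is therefore that *no factual objective is safe* in the sense of Definition 2.

The restriction matters. When all actions are available, the factual objective $\mathbf 1[a=0]$ never selects a strictly harmful one. Section 3 uses the setting of that proof. Sections 4 and 5 keep all actions available.

## 3 Harm-penalized utility is necessary for harm aversion

Our first theorem answers Question 1.

**Theorem 1 (Classification of safe objectives).** Let $U$ be outcome dependent for the default and two other actions. An objective $J$ is safe if and only if there are constants $\alpha\ge0$ and $\beta>0$ and a function $g$ such that
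$$J(a,\mathbf y)=\alpha\,U(a,y_a)-\beta\,h_a(\mathbf y)+g(\mathbf y)\qquad\text{for all }a\text{ and }\mathbf y.\tag{1}$$
(Proof: see Appendix A.)

The term $g$ affects no comparison between actions. A safe objective is thus the HPU with $\lambda=\beta/\alpha$, or pure harm minimization if $\alpha=0$. The identity holds for every action, although the hypothesis concerns only three. No continuity of $J$ is assumed.

**Corollary 1.** Under the same hypothesis, no objective of the form $g(\mathbf y)+\sum_k\omega_k(a,y_k)$ is safe. In particular, no factual objective is safe. (Proof: see Appendix A.)

**Example 1: other counterfactual objectives.** Let $U(a,y)=y\in[0,1]$. A designer might penalize the probability of harm, using $y_a-\lambda\mathbf 1[h_a>0]$. They might emphasize severe harms, using $y_a-\lambda h_a^2$. They might also use different harm aversions for different treatments. The no-go theorem does not cover these objectives, since they are counterfactual. None has the form (1), so none is safe.

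## 4 Harm aversion without an objective function

From now on we assume that each $U(a,\cdot)$ has minimum $0$ and maximum $1$. After rescaling, this covers every non-constant utility that depends only on the outcome and attains its extremes.

**Definition 4 (Decision rules).** A *decision rule* assigns to each environment a nonempty set of *allowed* actions. The rule is

1. *consistent* if an action allowed in both $P$ and $Q$ is allowed in every mixture of $P$ and $Q$;
2. *$\gamma$-responsive*, for $0<\gamma\le1$, if it allows some non-default action whenever $D_a\ge1-\gamma$ for all $a\ne0$;
3. *factual* if it depends on $P$ only through the marginal laws of $Y_0,\dots,Y_n$.

Consistency says that a treatment approved for each of two populations is approved when they are pooled. Maximizing any objective gives a consistent rule. Responsiveness excludes the agent that never acts. For small $\gamma$, it asks only that the agent be willing to treat when the disease is almost always fatal and every treatment almost always cures it.

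For $t\in[0,1]$, define
$$W_a^t=tD_a-(1-t)H_a=tB_a-H_a.$$
For $0<t<1$ this is a multiple of the HPU gain with $\lambda=(1-t)/t$. The endpoints give harm minimization and expected utility maximization.

**Theorem 2 (Stable classification).** Suppose a consistent, $\gamma$-responsive rule never allows an $\epsilon$-harmful action.

1. There is a single $t\in[0,1]$ such that, in every environment, every allowed action $a\ne0$ satisfies
$$W_a^t\ \ge\ \max_{c\ne0}W_c^t-9\epsilon/\gamma.$$
2. If the rule is also factual, then in every environment every allowed action $a\ne0$ satisfies
$$D_a\ \ge\ \max_{c\ne0}D_c-19\epsilon/\gamma.$$

The order $\epsilon/\gamma$ in part 1 is optimal. For $n=2$ and $0<\epsilon\le\gamma/2$, the error cannot be replaced by any number below $\epsilon/(4\gamma)$. (Proof: see Appendix B.)

At $\epsilon=0$, the rule chooses among treatments using one fixed exchange rate between harm and benefit. The theorem does not determine when the rule stays with the default.

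Part 2 is a no-go theorem that does not depend on ties. Suppose a consistent, $\gamma$-responsive factual rule ever allows a treatment whose expected utility is $\delta>0$ below that of another, as it might after being tuned to avoid harm. Then for each $0\le\epsilon<\gamma\delta/19$ it allows, in some environment, an action that is worse than an alternative by more than $\epsilon$ in both utility and harm.

An agent can avoid strictly harmful actions with a variable exchange rate, for instance by maximizing $D_a-H_a^2$. The next theorem drops consistency, and shows that such an agent's choices still encode the counterfactual harm.

**Theorem 3 (Choices reveal harm).** Suppose a $\gamma$-responsive rule never allows $a$ when some $c$ has $D_c\ge D_a$ and $H_c<H_a-\epsilon$. For any environment $P$ and action $a\ne0$, the harm $H_a(P)$ can be determined to within $2^{-k-1}+4\epsilon/\gamma$ from the rule's choices in $k$ adaptively chosen shifts of $P$. The only information about $P$ needed to specify these shifts is $\mathbb E_P[Z_a]$. (Proof: see Appendix C.)

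## 5 The price of factual reasoning

We now turn to Question 3.

**Definition 5 (Factual policies and regret).** A *factual policy* is any map from the marginal laws of $Y_0,\dots,Y_n$ to a mixed action $\pi$. Its *regret* in $P$ is
$$\max_a\,(D_a-\lambda H_a)-(D_\pi-\lambda H_\pi).$$

This class includes risk-averse objectives, methods based on bounds for the harm, and Bayesian methods with a prior over causal models. It also includes any learner that experiments on independent units and sees one potential outcome per unit, since the law of its final action depends only on the marginals.

**Theorem 4 (Exact price).** Let $\lambda>0$.

1. The smallest worst-case regret of a factual policy is
$$R_n(\lambda)=\frac{\lambda(n-1)}{2n+\lambda(n-1)}.$$
It is attained by a policy that uses only the expected utilities.
2. Among deterministic factual policies, the smallest worst-case regret is $\rho=\lambda/(2+\lambda)$. It is attained by maximizing the factual objective $U(a,y_a)-\rho\,\mathbf 1[a\ne0]$.
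3. Let $0<\gamma<1$, and suppose a factual policy gives no weight to the default whenever $D_a\ge1-\gamma$ for all $a\ne0$. Then there is an environment in which, with probability at least $1-1/n$, it takes an action with harm $\gamma/2$ although a harmless action has the same expected utility. Neither $1-1/n$ nor $\gamma/2$ can be increased.

(Proof: see Appendix D.)

Always taking the default has worst-case regret $1$. Since $R_n(\lambda)\to1$ as $\lambda\to\infty$, complete factual knowledge barely improves on this guarantee for a very harm-averse user.

## 6 Illustration: choosing among drugs

Return to the two drugs of Section 1 and take $\lambda=1$. Their HPU gains are $0.2$ and $0.2-0.4=-0.2$. If either drug is equally likely to be the harmless one, every factual policy has average gain $0$ and average regret $0.2$. This equals $R_2(1)$. By Theorem 4, no two-drug trial forces a larger regret, even with continuous outcomes.

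The table gives the minimax regret as a fraction of the utility range. The values $\lambda=10$ and $\lambda=100$ are used for dose selection in [1].

| $\lambda$ | randomized, $n=2$ | randomized, $n=10$ | deterministic, any $n\ge2$ |
|---|---|---|---|
| 1 | 0.200 | 0.310 | 0.333 |
| 10 | 0.714 | 0.818 | 0.833 |
| 100 | 0.962 | 0.978 | 0.980 |

## 7 Related work

The closest result is Theorem 4 of [1]. The easy direction of our Theorem 1 is essentially their Theorem 2. Our lower bounds use their device of changing the dependence between potential outcomes while fixing the marginals.

Koch and Imai [2] proved that comparisons under a counterfactual loss are identifiable exactly when the loss has the additive form in Corollary 1. Koch, Imai and Strzalecki [3] axiomatized general and additive counterfactual utilities. Those results determine which objectives are identifiable or coherent. Theorem 1 determines which are safe, including among those that are not identifiable.

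Sharp bounds on harm are given in [4, 5]. Ben-Michael, Imai and Jiang [6] derive minimax rules for asymmetric counterfactual utilities with binary treatments and outcomes. Scauda, Freidling and Zhao [7] handle many treatments under a constraint on worst-case harm. Stoye [8] solves a minimax regret problem with many treatments whose mean outcomes are only partially identified. These papers find optimal rules for a given data distribution. Theorem 4 evaluates the worst case over all such distributions in closed form.

Within one environment, Harsanyi's aggregation argument [9] gives a weighted sum whose weights may depend on the environment; see [10] for a multi-profile version and [11] for stability. Theorem 1 shows that one pair of weights serves all environments, although safety never compares options from different environments.

Our consistency axiom is modelled on Young's [12]. Theorem 2 is also related to Myerson's theorem that linear, weakly Paretian choice functions are utilitarian [13]. Our rules need no symmetry between actions and may depend on the whole environment.

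Recovering an agent's knowledge from the shifts at which its choice changes is an idea of Richens and Everitt [14], who recover interventional models in this way. Theorem 3 applies it to a counterfactual quantity.

## 8 Conclusion

The no-go theorem of [1] is one consequence of a uniqueness theorem: requiring an objective to avoid needless harm in every environment leaves only the degree of harm aversion free. A stable version holds for consistent, responsive decision rules, and the loss from using only factual information has an exact value. Our results concern single decisions with a deterministic default, and Theorems 2–4 assume a common utility range. We leave sequential decisions and random defaults open.

# Appendices

## A

This appendix contains the proofs of Theorem 1 and Corollary 1.

If (1) holds, the score of $\pi'$ minus that of $\pi$ is $\alpha(D_{\pi'}-D_\pi)+\beta(H_\pi-H_{\pi'})$. This is positive when $\pi'$ dominates $\pi$, so $J$ is safe.

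For the converse, let $J$ be safe and put $j_a=J(a,\cdot)-J(0,\cdot)$. For $w\in\mathbb R^n$, write $w\cdot d=\sum_{a\ge1}w_ad_a$, and define $w\cdot h$ and $w\cdot j$ in the same way. Taking $\pi$ uniform, a small positive multiple of any $w$ equals $(\pi'_a-\pi_a)_{a\ge1}$ for some mixed action $\pi'$. Safety therefore gives, for every $w$ and every environment,
$$\mathbb E[w\cdot d]\ge0\ \text{ and }\ \mathbb E[w\cdot h]<0\quad\Longrightarrow\quad\mathbb E[w\cdot j]>0.\tag{2}$$

Put $f_w=(w\cdot d,\ w\cdot h)$. Call $w$ *balanced* if the origin lies in the interior of the convex hull of the range of $f_w$.

**Lemma 1.** If $w$ is balanced, there are $\alpha\ge0$ and $\beta>0$ such that $w\cdot j=\alpha\,w\cdot d-\beta\,w\cdot h$ at every $\mathbf y$.

*Proof.* All measures in this proof are finitely supported. Write $f=f_w$ and $\psi=w\cdot j$. Every point near the origin equals $\mathbb E_Qf$ for some environment $Q$. Choose $Q_\pm$ with $\mathbb E_{Q_\pm}f=(0,\mp\delta)$ for a small $\delta>0$.

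Suppose $\mathbb E_Pf=0$. Apply (2) to $\pm w$ in the environment $(1-s)P+sQ_\pm$ and let $s\downarrow0$. This gives $\pm\mathbb E_P\psi\ge0$, so $\mathbb E_P\psi=0$. By scaling, $\int f\,d\mu=0$ implies $\int\psi\,d\mu=0$ for every nonnegative measure $\mu$.

Now let $\nu=\nu_+-\nu_-$ be a signed measure with $\int f\,d\nu=0$. The range of $f$ generates $\mathbb R^2$ as a convex cone. Hence some nonnegative $\mu$ satisfies
$$\int f\,d\mu=-\int f\,d\nu_+=-\int f\,d\nu_-.$$
The previous paragraph applies to both $\nu_++\mu$ and $\nu_-+\mu$. Subtracting gives $\int\psi\,d\nu=0$.

A linear functional that vanishes on the common kernel of two others is a linear combination of them. Evaluating at point masses gives $\psi=\alpha\,w\cdot d-\beta\,w\cdot h$ for some real $\alpha,\beta$. Applying (2) in $Q_+$ gives $\beta>0$. Applying it where $\mathbb Ef=(\delta,-s)$ and letting $s\downarrow0$ gives $\alpha\ge0$. ∎

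*Proof of Theorem 1.* Label the outcome dependent actions $0,1,2$. The smallest of their three suprema exceeds the largest of their three infima. After subtracting a constant from $U$, we can therefore choose for each $a\in\{0,1,2\}$ two outcomes with utilities $l_a<0<r_a$. Fix the outcomes of the other actions arbitrarily. This gives a cube $\Omega$ of eight vectors $\mathbf y$, whose coordinates we label by their utilities.

*Step 1: the functions $d_1,d_2,h_1,h_2$ are linearly independent on $\Omega$.* For $a\in\{1,2\}$, take the mixed difference in coordinates $0$ and $a$, with the remaining coordinate fixed:
$$\partial_aF=F(r_0,l_a)+F(l_0,r_a)-F(r_0,r_a)-F(l_0,l_a).$$
This annihilates $d_1$, $d_2$ and $h_{3-a}$. On the other hand,
$$\partial_ah_a=(r_0-l_a)-(r_0-r_a)_+-(l_0-l_a)_+=\min\{r_0,r_a\}-\max\{l_0,l_a\}>0.\tag{3}$$
So $h_1$ and $h_2$ have zero coefficients in any linear relation. Varying $y_1$ and then $y_2$ shows that $d_1$ and $d_2$ do too.

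*Step 2: actions 1 and 2.* Here $w$ ranges over the plane of vectors supported on $\{1,2\}$. Let $P^*$ be the product law on $\Omega$ under which $Z_0,Z_1,Z_2$ have mean zero. It has full support on $\Omega$, with $D_1=D_2=0$ and $H_1,H_2>0$. The vector $w^*=(H_2,-H_1)$ satisfies $\mathbb E_{P^*}f_{w^*}=0$.

For any unit vector $v\in\mathbb R^2$, the function $v\cdot f_{w^*}$ is not identically zero on $\Omega$, by Step 1. It has mean zero, so it takes a positive value. By compactness,
$$\min_{|v|=1}\ \max_{\mathbf y\in\Omega}\ v\cdot f_w(\mathbf y)>0$$
at $w=w^*$. By continuity this holds on a disc around $w^*$, so every $w$ in that disc is balanced.

Choose linearly independent $w,w'$ in the disc, and apply Lemma 1 to $w$, $w'$ and their midpoint. By Step 1, the functions $w\cdot d$, $w'\cdot d$, $w\cdot h$, $w'\cdot h$ are linearly independent. Comparing the identity for the midpoint with the average of the other two shows that all three have the same coefficients $(\alpha,\beta)$. Since $w$ and $w'$ span the plane,
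$$j_a=\alpha d_a-\beta h_a\quad\text{at every }\mathbf y,\qquad a=1,2.\tag{4}$$

*Step 3: the remaining actions.* Let $a\ge3$. Change the law of $Z_1$ in $P^*$ to obtain a product law $P_0$ with $D_1\ne0$, $D_2=0$ and $H_2>0$. Fix any $\mathbf y$ and put $P_s=(1-s)P_0+s\delta_{\mathbf y}$. For all small $s\ge0$, the vectors $(D_1,H_1)$ and $(D_2,H_2)$ are linearly independent in $P_s$. We can therefore choose

- $w$ supported on $\{1,2,a\}$, with $w_a=1$ and $\mathbb E_{P_s}f_w=0$;
- $z$ supported on $\{1,2\}$, with $\mathbb E_{P_s}f_z=(0,-1)$.

Apply (2) to $\pm w+\eta z$ and let $\eta\downarrow0$. This gives $\mathbb E_{P_s}[w\cdot j]=0$. By (4),
$$0=\mathbb E_{P_s}[w\cdot j-\alpha\,w\cdot d+\beta\,w\cdot h]=\mathbb E_{P_s}[j_a-\alpha d_a+\beta h_a].$$
The right side is affine in $s$ and vanishes for all small $s\ge0$, so it vanishes at $s=1$. Thus (4) holds for $a$ as well. Setting $g(\mathbf y)=J(0,\mathbf y)-\alpha U(0,y_0)$ gives (1). ∎

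*Proof of Corollary 1.* For such an objective, $j_1$ is a sum of functions of single coordinates, so $\partial_1j_1=0$. For a safe objective, (3) and (4) give $\partial_1j_1<0$. ∎

## B

Here we prove Theorem 2. Each ordered pair of treatments is first given its own exchange rate. If two rates differed too much, there would be an environment in which every treatment is highly effective but none is allowed. We begin with a supply of environments.

**Lemma 2.** Let $0<q\le1/2$ and $(\xi_a,\eta_a)\in[0,q]^2$ for $a=1,\dots,n$. There is a finitely supported environment with
$$B_a=1-q-\xi_a,\qquad H_a=\eta_a,$$
whose marginals depend only on $q$ and the sums $\xi_a+\eta_a$.

*Proof.* For each action, fix one outcome of utility $0$ and one of utility $1$, and use only these. Let $T$ be uniform on $[0,1]$. Set $Z_0=1$ exactly when $T<q$. For $a\ne0$, set $Z_a=0$ exactly when $T<\eta_a$ or $T>1-\xi_a$. The claims follow from $\eta_a\le q\le1-\xi_a$. ∎

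In these environments, for non-default $a$ and $c$,
$$W_c^t-W_a^t=t(\xi_a-\xi_c)+\eta_a-\eta_c.\tag{5}$$
For parts 1 and 2 we take $q=\gamma/3$. Then $D_a\ge1-3q=1-\gamma$ for all $a\ne0$, so the rule allows a non-default action in every such environment.

Call an ordered pair $(a,c)$ of distinct non-default actions an *edge*, with tail $a$ and head $c$.

**Lemma 3.** Each edge $e=(a,c)$ has a number $t_e\in[0,1]$ such that $W_c^{t_e}-W_a^{t_e}\le\epsilon$ in every environment where $a$ is allowed.

*Proof.* Let $K$ be the set of points $(D_c-D_a,\ H_a-H_c)$ arising in environments where $a$ is allowed. If $K$ is empty, any $t_e$ works. Otherwise, $K$ is convex by consistency. It is disjoint from the open quadrant $(\epsilon,\infty)^2$, because no $\epsilon$-harmful action is allowed.

By separation, there is $v\ne0$ with $v\cdot x\le v\cdot z$ for all $x\in K$ and all $z$ in the quadrant. Both coordinates of $v$ must be nonnegative, so we may take $v=(t_e,1-t_e)$. Letting $z\to(\epsilon,\epsilon)$ proves the claim. ∎

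**Lemma 4.** If distinct edges $e,e'$ lie on a directed cycle through $k\ge2$ distinct non-default actions, then $|t_e-t_{e'}|\le k\epsilon/q$.

*Proof.* Suppose not. Exchanging $e$ and $e'$ if necessary,
$$\sigma:=(t_e-t_{e'})q/k>\epsilon.$$
Write the cycle as $a_1\to\dots\to a_k\to a_1$, with $e=(a_k,a_1)$ and $e'=(a_m,a_{m+1})$ for some $1\le m<k$. In Lemma 2, take
$$\xi_{a_i}=q\,\mathbf 1[i>m],\qquad\eta_{a_i}=(k-i)\sigma+t_{e'}q\,\mathbf 1[i\le m].$$
Give every other non-default action the pair $(q,q)$. These choices are admissible, since $0\le\eta_{a_i}\le\eta_{a_1}=t_eq-\sigma\le q$.

Evaluate (5) on each edge of the cycle, using that edge's own value of $t$.

- On $e'$ it equals $-t_{e'}q+\sigma+t_{e'}q=\sigma$.
- On $e$ it equals $t_eq-(t_eq-\sigma)=\sigma$.
- On every other edge the two values of $\xi$ agree, and it again equals $\sigma$.

By Lemma 3, no action on the cycle is allowed. Now let $a$ be a non-default action off the cycle. Since $a_k$ has the pair $(q,0)$, expression (5) on the edge $(a,a_k)$ equals $q\ge k\sigma>\epsilon$. So $a$ is not allowed either. This contradicts responsiveness. ∎

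*Proof of part 1.* Two edges with different tails and different heads lie on a common cycle of length at most $4$. If two distinct edges share a tail or a head, reverse one of them. The reversed edge forms a $2$-cycle with the original and lies on a $3$-cycle with the other edge. In all cases, Lemma 4 gives
$$|t_e-t_{e'}|\le5\epsilon/q=15\epsilon/\gamma.\tag{6}$$
Let $t$ be the midpoint of the smallest and largest $t_e$. In any environment where $a\ne0$ is allowed, and for any edge $e=(a,c)$,
$$W_c^t-W_a^t=W_c^{t_e}-W_a^{t_e}+(t-t_e)(B_c-B_a)\le\epsilon+\frac{15\epsilon}{2\gamma}\le\frac{9\epsilon}{\gamma}.\tag{7}$$
Here we used $B_a,B_c\in[0,1]$. ∎

*Proof of part 2.* The environments of Lemma 2 with $\xi_a+\eta_a=q$ for all $a\neq0$ share their marginals. A factual rule therefore allows some fixed $a\ne0$ in all of them. Give that action the pair $(0,q)$ and the others the pair $(q,0)$.

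For an edge $e=(a,c)$, Lemma 3 and (5) give $(1-t_e)q\le\epsilon$. By (6), every edge $e'$ then has $1-t_{e'}\le18\epsilon/\gamma$. Repeating (7) with $t=1$ gives the bound $\epsilon+18\epsilon/\gamma\le19\epsilon/\gamma$. ∎

*Proof of optimality.* Let $n=2$ and $\delta=2\epsilon/\gamma\in(0,1]$. Consider the rule that

- always allows $0$;
- allows $1$ exactly when $D_1\ge0$ and $W_2^\delta-W_1^\delta\le\epsilon$;
- allows $2$ exactly when $D_2\ge0$ and $H_2-H_1\le\epsilon$.

The conditions are linear inequalities in $P$, so the rule is consistent. They prevent an allowed non-default action from being $\epsilon$-harmful, and the default is never $\epsilon$-harmful.

To check responsiveness, suppose $D_1,D_2\ge1-\gamma$. Then $|B_2-B_1|\le\gamma$. If $2$ is not allowed, then $W_2^\delta-W_1^\delta<\delta\gamma-\epsilon=\epsilon$, so $1$ is allowed.

Now use Lemma 2 with $q=1/4$, $\xi_1=0$ and $(\xi_2,\eta_2)=(1/4,0)$. When $\eta_1=\delta/4$, action $1$ is allowed and $W_2^t-W_1^t=(\delta-t)/4$. When $\eta_1=0$, action $2$ is allowed and $W_1^t-W_2^t=t/4$. For every $t$, one of these shortfalls is at least $\delta/8=\epsilon/(4\gamma)$. ∎

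## C

This appendix proves Theorem 3. Put $q=\gamma/4$ and $u=\mathbb E_P[Z_a]$, and let $c$ range over the actions other than $0$ and $a$. For $s\in[0,1]$, define a shift of $P$ that assigns each unit, independently of $\mathbf Y$, to one of four groups. Overwritten outcomes always have utility $0$ or $1$.

1. With probability $q$, keep $Y_0$ and $Y_a$, and set $Z_c=1$.
2. With probability $q$, set $Z_0=Z_a=1$, and let $Z_c=0$ with probability $s$.
3. With probability $q$, set $Z_0=0$. Let $Z_a=0$ with probability $s$, and let $Z_c=0$ with probability $1-u$.
4. With probability $1-3q$, set $Z_0=0$ and $Z_a=Z_c=1$.

After the shift, every non-default action has expected utility $1-q(1-u)-qs\ge1-2q$. The default has expected utility at most $2q$. All non-default gains are thus equal and at least $1-\gamma$, so the rule allows a non-default action. The harm of $a$ is $qH_a(P)$, and the harm of each $c$ is $qs$.

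If $a$ is allowed, the hypothesis gives $H_a(P)\le s+\epsilon/q$. If not, some $c$ is allowed, and the hypothesis gives $H_a(P)\ge s-\epsilon/q$.

Start with $[l,r]=[0,1]$ and query its midpoint $s$. Replace $r$ by $s$ if $a$ is allowed, and replace $l$ by $s$ otherwise. This preserves $l-\epsilon/q\le H_a(P)\le r+\epsilon/q$. After $k$ queries, the midpoint is within $2^{-k-1}+4\epsilon/\gamma$ of $H_a(P)$. ∎

## D

Finally we prove Theorem 4. Write $G_a=D_a-\lambda H_a$, so that $G_0=0$. Since $B_a+H_a=\mathbb E|d_a|\le1$, every environment satisfies
$$0\le H_a\le(1-D_a)/2.\tag{8}$$

The lower bounds all use one family of environments. For $0<q\le1/2$ and $c\in\{1,\dots,n\}$, let $P^{(c)}$ be the environment of Lemma 2 that gives $c$ the pair $(q,0)$ and every other non-default action the pair $(0,q)$. These $n$ environments share their marginals, so a factual policy uses the same mixed action in all of them. In $P^{(c)}$, every non-default action has gain $1-2q$. Action $c$ has harm $0$, and the other non-default actions have harm $q$.

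*Part 1, lower bound.* Take $q=n/(2n+\lambda(n-1))$, so that
$$1-2q=\lambda q(1-1/n)=R_n(\lambda).$$
In each $P^{(c)}$ we have $\max_aG_a=R_n(\lambda)$. For fixed $a\ne0$, the average of $G_a$ over $c$ is $1-2q-\lambda q(1-1/n)=0$, and also $G_0=0$. Every mixed action therefore has average regret $R_n(\lambda)$, and at least this regret in some $P^{(c)}$.

*Part 1, upper bound.* Fix $D_1,\dots,D_n$. Consider the finite game in which the agent chooses an action, an opponent chooses a vertex $(H_1,\dots,H_n)$ of the box (8), and the agent pays its regret. The regret of a mixed action is convex in $(H_1,\dots,H_n)$, so a bound at the vertices holds on the whole box. By von Neumann's minimax theorem, it suffices to show that every distribution over vertices satisfies
$$\mathbb E\Big[\max_aG_a\Big]-m\le R_n(\lambda),\qquad\text{where }m=\max_a\mathbb E[G_a]\ge0.\tag{9}$$
Expectations here are over the opponent's choice.

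Let $S_a$ be the event that $a$ is the lowest-numbered maximizer of $G$, and let $p_a$ be its probability. The left side of (9) equals $\sum_{a=0}^nT_a$, where
$$T_a=\mathbb E[(G_a-m)\mathbf 1_{S_a}].$$
Since $G_0=0\le m$, we have $T_0\le0$.

For $a\ne0$ we bound $T_a$ in two ways. First, $G_a\le D_a$ and $m\ge0$ give
$$T_a\le p_aD_a.\tag{10}$$
Second, $m\ge\mathbb E[G_a]$ gives $T_a\le\operatorname{Cov}(G_a,\mathbf 1_{S_a})$. This covariance is zero if $p_a\in\{0,1\}$. Otherwise it is $p_a(1-p_a)$ times the difference between the means of $G_a$ on and off $S_a$. By (8), $G_a$ lies in an interval of length $\lambda(1-D_a)/2$. With $\kappa_a=\lambda(1-p_a)/2$, we obtain
$$T_a\le p_a\kappa_a(1-D_a).\tag{11}$$

Adding $\kappa_a$ times (10) to (11) eliminates $D_a$ and gives $(1+\kappa_a)T_a\le p_a\kappa_a$. Thus $T_a\le\varphi(p_a)$, where
$$\varphi(p)=\frac{\lambda p(1-p)}{2+\lambda(1-p)},\qquad\varphi'(p)=1-\frac{4+2\lambda}{(2+\lambda(1-p))^2}.$$
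The derivative is decreasing on $[0,1]$. It is positive at $p=1/2$, because $(2+\lambda/2)^2>4+2\lambda$. So $\varphi$ is concave on $[0,1]$ and increasing on $[0,1/2]$. The mean $\bar p$ of $p_1,\dots,p_n$ is at most $1/n\le1/2$, and therefore
$$\sum_{a=0}^nT_a\le n\varphi(\bar p)\le n\varphi(1/n)=R_n(\lambda).$$
This proves (9). An optimal mixed action for the finite game can be chosen as a function of $D_1,\dots,D_n$ alone, and this is the required policy. ∎

*Part 2.* Take $q=1/(2+\lambda)$, so that $1-2q=\lambda q=\rho$. In $P^{(c)}$ we have $G_c=\rho$ and $G_a=0$ for all $a\ne c$. A deterministic factual policy takes the same action in every $P^{(c)}$. Since $n\ge2$, some $c$ differs from this action, and the regret in that environment is $\rho$.

Conversely, consider any action that maximizes the stated objective. If it is the default, then $G_c\le D_c\le\rho$ for all $c$, so the regret is at most $\rho$. If it is $a\ne0$, then $D_a=\max_cD_c\ge\rho$. By (8), the regret is at most $\lambda H_a\le\lambda(1-\rho)/2=\rho$. ∎

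*Part 3.* Take $q=\gamma/2$. In the environments $P^{(c)}$ all non-default gains equal $1-\gamma$, so the policy gives no weight to the default. Some $c\ne0$ has weight at most $1/n$, and $P^{(c)}$ is the required environment.

For optimality, consider the policy that takes the default when $\max_aD_a<1-\gamma$, and otherwise chooses uniformly among the maximizers of $D_a$. It satisfies the hypothesis because $1-\gamma>0$. By (8), it never takes an action with harm above $\gamma/2$. The default is never strictly harmful. When the policy leaves the default, it chooses among at most $n$ maximizers, and the least harmful of these is not strictly harmful. It therefore takes a strictly harmful action with probability at most $1-1/n$ in every environment. ∎
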